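\documentclass[12pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Positive Dependence Among Predictors Raises the Power of the Max-Test}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Marginal screening detects a significant predictor through the largest of $p$ simple regression slopes. Simulations in \citet{Hill} suggest that this test gains power as the covariates become more dependent. We ask whether that is a theorem. For non-negative partial correlations and coefficients of one sign, it is. If any of the partial correlations are raised, every weighted max-test can be re-weighted so that its size is unchanged and its Gaussian power is at least as large at every such alternative. The comparison is exact for each dimension, level and signal strength, and needs no sparsity. It holds with the coefficients fixed, and also with the regression function fixed. Under equicorrelation no re-weighting is needed and power is strictly increasing in the correlation. The maximum is the only symmetric norm with this property at all levels. For arbitrary correlations and signs, we show that independence is exactly the least favorable design for maximin power. The max-test comparisons carry over to the block wild bootstrap with exponentially many Gaussian covariates.
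\end{abstract}

\section{Introduction}

A first question about a large set of candidate predictors is whether any of them is related to the response. Marginal screening answers it with one simple regression per covariate \citep{FanLv}. \citet{MQ} test the slope of the most correlated covariate, and \citet{ZL} consider both the maximum and the sum of the marginal statistics. \citet{Hill} studies weighted max- and ave-statistics for weakly dependent data with $p\gg n$ covariates, and calibrates them by a block wild bootstrap.

Hill's simulations contain a regularity that his theory does not address. The covariates have a common correlation $\gamma\in\{0,.5,.8\}$, and he reports that all his tests improve as $\gamma$ rises. We ask for which tests, designs and alternatives this is a theorem.

Three effects compete. Correlation lowers the critical value of the maximum, and it spreads the signal of a relevant covariate to its neighbors. But it also removes separate chances to reject, and this loss can be large. If all standardized marginal slopes are held at one positive value, power tends to one with $p$ under independence. Under perfect correlation it is only the power of a single two-sided test.

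The exact comparisons we know of concern the first effect. \citet{Sidak67,Sidak68} shows that independence gives the largest critical value, and proves monotonicity along certain paths. \citet{Bolviken} and \citet{BJ} treat non-negative partial correlations, and \citet[Theorem 4]{Royen15} extends their result. \citet{Royen14} proves the Gaussian correlation inequality, which \citet{JKW} use to control the size of high dimensional tests under arbitrary correlation. All of these compare centered distributions. For power, the closest work gives asymptotic detection boundaries or rates: \citet{HallJin} for correlated noise, \citet{ACP} for regression with weakly correlated covariates, and \citet{KG} for equicorrelated noise. Such results do not order two power functions at a given $p$ and level.

We obtain exact orderings of power functions.
\begin{enumerate}
\item Raising non-negative partial correlations improves the class of weighted max-tests, simultaneously at all coefficient vectors of one sign (Theorem \ref{thm:main}). This holds even when the population $R^2$ is fixed. By the same argument, whitening the slopes never helps (Theorem \ref{thm:white}).
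\item With the weights fixed, independence is the worst of these designs. With one relevant covariate it is the worst of all designs (Theorem \ref{thm:fixed}).
\item With no restriction on correlations or signs, maximin power is smallest under independence, and it is monotone under shrinkage of the correlations (Theorem \ref{thm:maximin}).
\item Under equicorrelation the unweighted max-test has strictly increasing power. The ave-test does not, nor does any other symmetric norm at small levels (Corollary \ref{cor:equi} and Theorem \ref{thm:norm}).
\end{enumerate}

The main proof deforms one design into the other. Each pair of faces of the acceptance box is moved so that no net null probability crosses it. On such a pair of faces the Gaussian law is a ferromagnetic spin system, and the regression coefficients are its external field. The inequalities of \citet{Griffiths}, \citet{KS} and \citet{Ginibre} then show that under the alternative the net flow is outward. Differentiating Gaussian probabilities along a path of covariances goes back to \citet{Plackett}. What is new, to our knowledge, is the face-by-face calibration and its use with Griffiths' inequalities to compare power.

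Section \ref{sec:test} defines the tests. Section \ref{sec:main} gives the comparisons, Section \ref{sec:boot} transfers them to the bootstrap, and Section \ref{sec:equi} returns to Hill's simulation design. Section \ref{sec:conc} concludes, and proofs are in the Appendix.

Inequalities between vectors or matrices are entrywise. The unit vectors are $e_i$, and $\one=\sum_ie_i$. We write $|\cdot|_2$ and $|\cdot|_\infty$ for the Euclidean and maximum norms. The variables $\zeta,\zeta_0,\zeta_1,\ldots$ are iid $\N(0,1)$, and $\Pb(|\zeta|>z_{\alpha/2})=\alpha\in(0,1)$. A dot denotes a derivative in the path parameter $\tau$.

\section{Test Statistic and Bootstrap Procedure}\label{sec:test}

\subsection{Test Statistic}

Consider the regression
\begin{equation}\label{model}
y_t=\delta+n^{-1/2}\beta'x_t+v_t,\qquad t=1,\ldots,n.
\end{equation}
The $p$ covariates have unit variances and a positive definite correlation matrix $\Sigma$, which we call the \emph{design}. The error has unit variance and is uncorrelated with $x_t$. The vector of marginal slopes is $n^{-1/2}\Sigma\beta$, so the hypothesis of no significant predictor is $H_0:\beta=0$. Let $\hat\phi_{i,n}$ be the least squares slope of $y_t$ on a constant and $x_{i,t}$. For weights $\W_i>0$ the max-statistic is
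\[
\hat{\mathcal T}_n:=\max_{1\le i\le p}\W_i\,|\sqrt n\,\hat\phi_{i,n}| .
\]
The ave-statistic replaces the maximum by a sum.

The Gaussian counterpart of $\sqrt n\hat\phi_n$ is
\begin{equation}\label{gauss}
Z\sim\N(\Sigma\beta,\Sigma),\quad\text{with density proportional to }\exp\{-z'\Sigma^{-1}z/2+\beta'z\}.
\end{equation}
This is the exact law for fixed standardized regressors and iid $\N(0,1)$ errors. For thresholds $c\in(0,\infty)^p$ define the power
\[
\pi(\Sigma,c,\beta):=\Pb\left(|Z_i|>c_i\text{ for some }i\right).
\]
We use this notation for any positive definite $\Sigma$. A weighted max-test with critical value $k$ has $c_i=k/\W_i$. When $k$ is chosen to give size $\alpha$, we write its power as $\pi_\alpha(\Sigma,\W,\beta)$. Power is even in $\beta$, so results for $\beta\ge0$ also cover $\beta\le0$.

\subsection{Bootstrap}

We use the parametric wild bootstrap of \citet{Hill}. Split the sample into consecutive blocks $\mathfrak B_s$ of length $b_n$, the last possibly shorter. Draw iid $\N(0,1)$ multipliers $\xi_s$, and put $y_t^*=\bar y+\xi_s(y_t-\bar y)$ for $t\in\mathfrak B_s$. Recompute the statistic with $y_t^*$ in place of $y_t$. The p-value $\hat p_n$ is the fraction of $\mathcal M_n$ independent replicates that are at least $\hat{\mathcal T}_n$, and the test rejects when $\hat p_n<\alpha$.

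\section{Marginal Screening Under Covariate Dependence}\label{sec:main}

\subsection{Positive Dependence}

Let $P(\Sigma)$ be the matrix of partial correlations, with zero diagonal:
\[
P_{ij}(\Sigma):=-(\Sigma^{-1})_{ij}\big/\sqrt{(\Sigma^{-1})_{ii}(\Sigma^{-1})_{jj}},\qquad i\ne j.
\]
For a Gaussian vector, $P(\Sigma)\ge0$ is multivariate total positivity of order two \citep{KR}. We order designs as follows.

\begin{assumption}\label{as:order}
The designs $\Sigma_0$ and $\Sigma_1$ satisfy $0\le P(\Sigma_0)\le P(\Sigma_1)$.
\end{assumption}

\begin{remark}
The equicorrelated design $\Sigma(\gamma):=(1-\gamma)I+\gamma\one\one'$ has partial correlations $\gamma/\{1+(p-2)\gamma\}$, which increase in $\gamma\in[0,1)$. The designs $[\rho^{|i-j|}]$, generated by the lags of an AR(1) series, are likewise ordered by $\rho\in[0,1)$.
\end{remark}

Two lemmas underlie the main results. The first is a form of the Griffiths inequalities. We include the short proof, by the duplication method of \citet{Ginibre}.

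\begin{lemma}\label{lm:gks}
Let $\nu_1,\ldots,\nu_p$ be finite symmetric measures on $\mathbb R$ with bounded support, each giving positive mass to $\mathbb R\setminus\{0\}$. For $J_{jk}=J_{kj}\ge0$ and $h_j\ge0$, let $\langle\cdot\rangle$ be expectation under the law proportional to
\[
\exp\Big\{\sum_{j<k}J_{jk}z_jz_k+\sum_jh_jz_j\Big\}\prod_j\nu_j(dz_j).
\]
Let $F$ be a product of coordinates, with repetitions allowed.

$a$. $\langle F\rangle$ is non-negative, and non-decreasing in each $J_{jk}$ and $h_j$. If $J_{ij}h_j>0$ for some $j\neq i$, then $\langle z_i\rangle>0$.

$b$. Restricting one $\nu_j$ to a symmetric interval of positive measure does not increase $\langle F\rangle$.
\end{lemma}

For $Z$ in (\ref{gauss}), write the average over the $i$th pair of faces of the acceptance box as
\[
\langle F\rangle_{i,\beta}:=\E\left[F(Z)\,\middle|\,|Z_i|=c_i,\ |Z_j|\le c_j\text{ for all }j\ne i\right].
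\]
Let $a_{i,\beta}>0$ be the integral of the density of $Z$ over these two faces. Both quantities also depend on $\Sigma$ and $c$. The second lemma says how to move the thresholds.

\begin{lemma}\label{lm:flow}
Let $\Sigma_\tau$, $\tau\in[0,1]$, be positive definite matrices with $P(\Sigma_\tau)\ge0$ and $\dot\Sigma_\tau=M_\tau\Sigma_\tau+\Sigma_\tau M_\tau'$, where $M_\tau$ is continuous and has non-negative off-diagonal entries. From any starting point in $(0,\infty)^p$ the system
\begin{equation}\label{ode}
\dot c_i=\frac1{c_i}\sum_{j=1}^p(M_\tau)_{ij}\langle z_iz_j\rangle_{i,0},\qquad i=1,\ldots,p,
\end{equation}
with averages taken at $(\Sigma_\tau,c(\tau))$, has a unique solution $c:[0,1]\to(0,\infty)^p$.

$a$. The size $\pi(\Sigma_\tau,c(\tau),0)$ is constant.

$b$. Let $\beta_\tau\ge0$ be continuously differentiable, with $d_\tau:=\Sigma_\tau(\dot\beta_\tau+M_\tau'\beta_\tau)\ge0$. Then
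\[
\frac{d}{d\tau}\pi(\Sigma_\tau,c(\tau),\beta_\tau)\ge\sum_{i=1}^p\frac{a_{i,\beta_\tau}}{c_i}(d_\tau)_i\langle z_i\rangle_{i,\beta_\tau}\ge0 .
\]

$c$. If every $\Sigma_\tau$ has unit diagonal, then each $c_i$ is non-increasing.
\end{lemma}

\subsection{Main Results}

\begin{theorem}\label{thm:main}
Under Assumption \ref{as:order} there is a matrix $A\ge0$, with $A\Sigma_0A'=\Sigma_1$, for which the following holds. For every $c^0\in(0,\infty)^p$ there are thresholds $0<c^1\le c^0$ such that $\pi(\Sigma_1,c^1,0)=\pi(\Sigma_0,c^0,0)$ and, for all $\beta\ge0$,
\begin{align}
\pi(\Sigma_1,c^1,\beta)&\ge\pi(\Sigma_0,c^0,\beta),\label{main1}\\
\pi(\Sigma_1,c^1,\beta)&\ge\pi(\Sigma_0,c^0,A'\beta).\label{main2}
\end{align}
Inequality (\ref{main1}) is strict if $\beta_j>0$ and $P_{ij}(\Sigma_1)>P_{ij}(\Sigma_0)$ for some $i,j$. Any permutation of the coordinates that preserves $\Sigma_0$, $\Sigma_1$ and $c^0$ also preserves $c^1$.
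\end{theorem}

\begin{remark}
The thresholds $c^1$ solve (\ref{ode}) and do not depend on $\beta$. Thus one test improves on the old one at all of these alternatives, sparse or dense. The statement at $\beta=0$, together with $c^1\le c^0$, recovers the known fact that centered box probabilities increase with non-negative partial correlations.
\end{remark}

\begin{remark}
In (\ref{main1}) the signal variance $\beta'\Sigma\beta$ may grow with the correlations. Inequality (\ref{main2}) shows that the ordering does not rely on this. If $x_t^0$ has design $\Sigma_0$, then $x_t^1=Ax_t^0$ has design $\Sigma_1$ and $\beta'x_t^1=(A'\beta)'x_t^0$. The two sides of (\ref{main2}) therefore refer to the same data and the same regression function, screened in two coordinate systems.
\end{remark}

This suggests comparing the marginal slopes with the whitened vector $\Sigma^{-1/2}Z\sim\N(\Sigma^{1/2}\beta,I)$. Its entries are, up to scale, the decorrelated scores of \citet{ZS}. \citet{BML} report that decorrelation can cost power in genetic association tests. For max-tests there is an exact result.

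\begin{theorem}\label{thm:white}
Let $P(\Sigma)\ge0$. For every $c^0\in(0,\infty)^p$ there is a $c^1\in(0,\infty)^p$ such that
\[
\pi(\Sigma,c^1,\beta)\ge\pi(I,c^0,\Sigma^{1/2}\beta)\quad\text{for all }\beta\ge0,
\]
with equality at $\beta=0$. Any permutation that preserves $\Sigma$ and $c^0$ also preserves $c^1$.
\end{theorem}

In a design without symmetry the re-weighting in Theorem \ref{thm:main} cannot be omitted; see Proposition \ref{prop:extra}. It can be omitted when the comparison is with independence.

\begin{theorem}\label{thm:fixed}
For all weights $\W$ and all $\alpha$, we have $\pi_\alpha(\Sigma,\W,\beta)\ge\pi_\alpha(I,\W,\beta)$ in each of these cases:

$a$. $\Sigma$ is any design and $\beta$ has one non-zero entry;

$b$. $P(\Sigma)\ge0$ and $\beta\ge0$.
\end{theorem}

\subsection{Arbitrary Correlations and Signs}

Coefficients of opposite signs can cancel. If $\beta\ne0$ and $\one'\beta=0$, then $\beta'\Sigma(\gamma)\beta\to0$ as $\gamma\to1$, so the power of every size $\alpha$ test tends to $\alpha$. Hence (\ref{main1}) cannot hold for all $\beta$. A comparison without sign conditions is possible if the signal is measured by the largest marginal slope, as in Hill's local alternatives. For $\mu>0$ define the maximin power
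\[
\Pi_\alpha(\Sigma,\mu):=\sup_{\psi}\ \inf_{\beta:\,|\Sigma\beta|_\infty\ge\mu}\E\psi(Z).
\]
The supremum is over all level $\alpha$ tests $\psi:\mathbb R^p\to[0,1]$, which may depend on $\Sigma$ and $\mu$. For $S\subset\{1,\ldots,p\}$ and $\tau\in[0,1]$, let $\Sigma^{S,\tau}$ be $\Sigma$ with all correlations between $S$ and its complement multiplied by $\tau$.

\begin{theorem}\label{thm:maximin}
For every design $\Sigma$ and all $S,\tau,\alpha,\mu$,
\[
\Pi_\alpha(\Sigma,\mu)\ge\Pi_\alpha(\Sigma^{S,\tau},\mu)\ge\Pi_\alpha(I,\mu).
\]
Moreover $\Pi_\alpha(\tau\Sigma+(1-\tau)I,\mu)$ is non-decreasing in $\tau\in[0,1]$. The minimum $\Pi_\alpha(I,\mu)$ is the power, at $Z\sim\N(\mu e_1,I)$, of the size $\alpha$ test that rejects for large $\sum_i\cosh(\mu Z_i)$.
\end{theorem}

\begin{remark}
The formula for $\Pi_\alpha(I,\mu)$ is classical \citep[see][]{IS}. The new part is that no correlation matrix does worse. It follows from Royen's theorem and the fact that concordance orders sums convexly \citep{Tchen}. In this sense \v Sid\'ak's worst case for size is also the worst case for maximin power.
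\end{remark}

\section{Bootstrap Theory}\label{sec:boot}

We now show that $\pi_\alpha$ is the local power of the feasible test. The quantities $p$, $\Sigma$, $\beta$ and $\W$ may all depend on $n$. Put $\ell:=\ln(np)$ and $\omega^2:=\beta'\Sigma\beta$.

\begin{assumption}\label{as:boot}\

$a$. \textbf{Covariates}: in (\ref{model}) the $x_t$ are iid $\N(0,\Sigma)$ and independent of $\{v_t\}$.

$b$. \textbf{Errors}: $\E v_t^4$ is uniformly bounded, $\bar v=O_p(n^{-1/2})$ and $n^{-1}\sum_tv_t^2=1+O_p(n^{-1/2})$.

$c$. \textbf{Weights}: the $\W_i$ are non-random and lie in $[1/K,K]$ for a constant $K$.

$d$. \textbf{Growth}: $b_n\ell^7(\ell+\omega^2)=o(n)$ and $\ell=o(\mathcal M_n)$.
\end{assumption}

\begin{remark}
Part ($a$) contains Hill's covariate case C1, in which he varies $\gamma$. Part ($b$) allows serial dependence, and covers iid errors and stationary GARCH(1,1) errors with a fourth moment. With his block size $b_n\simeq n^{1/6}$ and $\omega^2=O(\ell)$, part ($d$) allows $\ln p=o(n^{5/48})$. We have not optimized this rate.
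\end{remark}

\begin{theorem}\label{thm:boot}
Under Assumption \ref{as:boot}, $\Pb(\hat p_n<\alpha)-\pi_\alpha(\Sigma,\W,\beta)\to0$ for each $\alpha\in(0,1)$.
\end{theorem}

Thus the inequalities in Theorems \ref{thm:main}--\ref{thm:fixed} hold for bootstrap rejection probabilities up to $o(1)$, whenever both tests being compared satisfy Assumption \ref{as:boot}.

\section{The Equicorrelated Design}\label{sec:equi}

\subsection{Max-Test}

Every permutation preserves $\Sigma(\gamma)$. If the entries of $c^0$ in Theorem \ref{thm:main} are equal, so are those of $c^1$. Theorems \ref{thm:main} and \ref{thm:boot} therefore give the following.

\begin{corollary}\label{cor:equi}
Let $p\ge2$, $\alpha\in(0,1)$ and $0\ne\beta\ge0$. Then $\pi_\alpha(\Sigma(\gamma),\one,\beta)$ is strictly increasing in $\gamma\in[0,1)$. If $\gamma_{0,n}\le\gamma_{1,n}$ and Assumption \ref{as:boot} holds for both designs, the unweighted bootstrap max-test satisfies
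\[
\liminf_{n\to\infty}\left\{\Pb_{\gamma_{1,n}}(\hat p_n<\alpha)-\Pb_{\gamma_{0,n}}(\hat p_n<\alpha)\right\}\ge0 .
\]
\end{corollary}

This covers the coefficients of Hill's Model $ii$. It does not cover his Models $iii$ and $v$, which have mixed signs. His tests also append $y_{t-1}$, which under $H_0$ is uncorrelated with the equicorrelated block. Even one such covariate makes the re-weighting in Theorem \ref{thm:main} necessary.

\begin{proposition}\label{prop:extra}
Let the design consist of $m$ covariates with common correlation $\gamma$, and $q\ge1$ further covariates that are uncorrelated with all others. Let $\beta=\mu e_1$ with $\mu>0$, and use equal weights at level $\alpha$. For all large $m$ there are $\gamma_0<\gamma_1<1$ such that power is strictly smaller at $\gamma_1$ than at $\gamma_0$. Given $\varepsilon>0$, one can choose $\mu,q,m$ so that power falls from above $1-\varepsilon$ to below $\alpha+\varepsilon$.
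\end{proposition}

\subsection{Ave-Test}

Call a norm on $\mathbb R^p$ symmetric if it is invariant under permutations and sign changes of the coordinates.

\begin{theorem}\label{thm:norm}
Let $p\ge2$, and let $\|\cdot\|$ be a symmetric norm that is not a multiple of $|\cdot|_\infty$. Consider the size $\alpha$ test that rejects for large $\|Z\|$. For every sufficiently small $\alpha$ there is a $\gamma\in(0,1)$ such that, for all large $\mu$, its power at $\beta=\mu e_1$ is strictly smaller under $\Sigma(\gamma)$ than under $I$. For the ave-test this holds for every $\alpha\le.2$.
\end{theorem}

\begin{remark}
The reversal constructed here occurs at strong signals, where both powers are close to one. It is therefore compatible with Hill's simulation results for the ave-test. It shows that exact monotonicity characterizes the maximum.
\end{remark}

\section{Conclusion}\label{sec:conc}

For non-negative partial correlations and coefficients of one sign, more dependence improves the class of weighted max-tests. The gain is exact in the Gaussian model and persists when the regression function is held fixed. Equal weights suffice under equicorrelation, but can lose nearly all power when only some covariates cluster.

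Several questions remain open. Our bootstrap result takes the weights as given, while in practice the solution of (\ref{ode}) would be computed from an estimated design. We do not know whether Theorem \ref{thm:white} extends from whitened slopes to multiple regression $t$-statistics. Nor do we know whether Theorem \ref{thm:maximin} extends to the entrywise product of $\Sigma$ with an arbitrary correlation matrix.

\appendix
\numberwithin{equation}{section}
\section{Appendix: Technical Proofs}

\noindent\textbf{Proof of Lemma \ref{lm:gks}.} \textbf{Claim (a).} Expanding the exponential gives a power series with non-negative coefficients, uniformly convergent on the support. Every monomial has a non-negative integral against $\prod_j\nu_j$, so $\langle F\rangle\ge0$. For $F=z_i$ the integrand contains the term $J_{ij}h_jz_i^2z_j^2$, which gives the strict statement.

Let $(J,h)\ge(\tilde J,\tilde h)\ge0$, and call the two exponents $H$ and $\tilde H$. The difference of the two values of $\langle F\rangle$ is a positive multiple of
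\begin{equation}\label{dup}
\iint\{F(z)-F(\tilde z)\}e^{H(z)+\tilde H(\tilde z)}\prod_j\nu_j(dz_j)\nu_j(d\tilde z_j).
\end{equation}
Put $z=u+w$ and $\tilde z=u-w$. Then $F(u+w)-F(u-w)$ is a polynomial in $(u,w)$ with non-negative coefficients. So is
\begin{align*}
H(z)+\tilde H(\tilde z)={}&\sum_{j<k}\left\{(J_{jk}+\tilde J_{jk})(u_ju_k+w_jw_k)+(J_{jk}-\tilde J_{jk})(u_jw_k+w_ju_k)\right\}\\
&+\sum_j\left\{(h_j+\tilde h_j)u_j+(h_j-\tilde h_j)w_j\right\}.
\end{align*}
The product measure is invariant under $(z_j,\tilde z_j)\mapsto(\tilde z_j,z_j)$, which changes the sign of $w_j$ only. It is also invariant under $(z_j,\tilde z_j)\mapsto(-\tilde z_j,-z_j)$, which changes the sign of $u_j$ only. Hence a monomial in $(u,w)$ either integrates to zero or is a square, and (\ref{dup}) is non-negative.

\textbf{Claim (b).} Given $|z_j|=r$, write $z_j=r\sigma$ with $\sigma=\pm1$. The law of $\sigma$ and the other coordinates has the form in the lemma, with $J_{jk}$ and $h_j$ multiplied by $r$. Also $F$ is a non-negative power of $r$ times a monomial in these variables. By (a), the conditional mean of $F$ is non-decreasing in $r$. Conditioning on an upper bound for $|z_j|$ therefore cannot increase the mean of $F$. $\blacksquare$

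\medskip\noindent\textbf{Proof of Lemma \ref{lm:flow}.} We drop the subscript $\tau$. For $\beta\ge0$, Lemma \ref{lm:gks} applies to $\langle\cdot\rangle_{i,\beta}$ with $J_{jk}=-(\Sigma^{-1})_{jk}$ and $h=\beta$. Here $\nu_i$ puts unit masses at $\pm c_i$, and for $j\ne i$ the measure $\nu_j$ has density $\exp\{-(\Sigma^{-1})_{jj}z_j^2/2\}$ on $[-c_j,c_j]$.

\textbf{Step 1 (existence).} Rescaling the box to $[-1,1]^p$ shows that the right side of (\ref{ode}) and its derivatives in $c$ are continuous in $(\tau,c)$. So there is a unique local solution. Since $0\le\langle z_iz_j\rangle_{i,0}\le c_ic_j$ and $\langle z_i^2\rangle_{i,0}=c_i^2$,
\[
M_{ii}c_i\le\dot c_i\le\sum_j|M_{ij}|c_j .
\]
By Gr\"onwall's inequality the solution stays in a compact subset of $(0,\infty)^p$, and it extends to $[0,1]$.

\textbf{Step 2 (flux).} The mean $m=\Sigma\beta$ satisfies $\dot m=Mm+d$. Thus $\N(\Sigma_\tau\beta_\tau,\Sigma_\tau)$ is the law at time $\tau$ of the solution of $\dot Z=MZ+d$ started from $\N(\Sigma_0\beta_0,\Sigma_0)$. Its density $f$ obeys the continuity equation $\dot f=-\operatorname{div}\{(Mz+d)f\}$. The outward normal on the $i$th pair of faces is $(z_i/c_i)e_i$. By Leibniz's rule and the divergence theorem,
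\[
\frac d{d\tau}\pi(\Sigma,c,\beta)=\sum_ia_{i,\beta}\left\{\frac1{c_i}\big\langle z_i(Mz+d)_i\big\rangle_{i,\beta}-\dot c_i\right\}.
\]
Insert (\ref{ode}). The terms in $M_{ii}$ cancel, because $z_i^2=c_i^2$ on these faces. This leaves
\begin{equation}\label{flux}
\frac d{d\tau}\pi(\Sigma,c,\beta)=\sum_i\frac{a_{i,\beta}}{c_i}\Big\{\sum_{j\ne i}M_{ij}\big(\langle z_iz_j\rangle_{i,\beta}-\langle z_iz_j\rangle_{i,0}\big)+d_i\langle z_i\rangle_{i,\beta}\Big\}.
\end{equation}
For $\beta_\tau\equiv0$ the right side vanishes, which proves (a). Under the conditions of (b), every term is non-negative by Lemma \ref{lm:gks}(a), which proves (b).

\textbf{Step 3 (thresholds).} Suppose the diagonal of $\Sigma$ is one. By Lemma \ref{lm:gks}(b), $\langle z_iz_j\rangle_{i,0}$ is at most its limit as $c_k\to\infty$ for all $k\ne i$. That limit is the null moment $\E[Z_iZ_j\mid|Z_i|=c_i]=\Sigma_{ji}c_i^2$, and there is equality for $j=i$. Hence $\dot c_i\le c_i(M\Sigma)_{ii}=c_i\dot\Sigma_{ii}/2=0$. $\blacksquare$

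\medskip\noindent\textbf{Proof of Theorem \ref{thm:main}.} \textbf{Step 1 (path).} Put $P=(1-\tau)P(\Sigma_0)+\tau P(\Sigma_1)$, so $P\ge0$ and $\dot P\ge0$. The matrix $I-P$ is a convex combination of positive definite matrices, so the largest eigenvalue of $P$ is below one. By the Perron--Frobenius theorem that eigenvalue is the spectral radius. Hence $G:=(I-P)^{-1}=\sum_{k\ge0}P^k\ge I$. The same argument applies to every principal submatrix of $P$.

Let $D$ be diagonal with entries $D_i=\sqrt{G_{ii}}$, and define
\[
\Sigma_\tau:=D^{-1}GD^{-1},\qquad M_\tau:=\tfrac12D^{-1}G\dot PD-\dot DD^{-1}.
\]
Then $\Sigma_\tau$ is the unique correlation matrix with partial correlations $P$, so the path joins the two designs. The off-diagonal entries of $M_\tau$ are non-negative. Since $\dot G=G\dot PG$,
\[
M_\tau\Sigma_\tau=\tfrac12D^{-1}\dot GD^{-1}-\dot DD^{-1}\Sigma_\tau .
\]
Adding the transpose gives $\dot\Sigma_\tau$, so Lemma \ref{lm:flow} applies. Start (\ref{ode}) at $c^0$ and set $c^1=c(1)$. The sizes agree, and $c^1\le c^0$. A permutation preserving $\Sigma_0$ and $\Sigma_1$ preserves $\Sigma_\tau$ and $M_\tau$, so the symmetry claim follows from uniqueness of the solution.

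\textbf{Step 2 (fixed coefficients).} By the last display and $\dot D_i/D_i=\dot G_{ii}/(2G_{ii})$,
\begin{equation}\label{MS}
(M_\tau\Sigma_\tau)_{ij}=\frac{D_i}{2D_j}\,\frac d{d\tau}\frac{G_{ij}}{G_{ii}} .
\end{equation}
This is zero for $j=i$. Fix $i$, let $w=(G_{ji}/G_{ii})_{j\ne i}$, and let the index $-i$ denote deletion of coordinate $i$. The $i$th column of $(I-P)G=I$ gives $(I-P_{-i,-i})w=P_{-i,i}$. Differentiating,
\[
\dot w=(I-P_{-i,-i})^{-1}\big(\dot P_{-i,i}+\dot P_{-i,-i}w\big)\ge\dot P_{-i,i}.
\]
So $M_\tau\Sigma_\tau\ge0$ by (\ref{MS}), and its $(i,j)$ entry is positive if $\dot P_{ij}>0$. Take $\beta_\tau\equiv\beta$. Then $d_\tau=(M_\tau\Sigma_\tau)'\beta\ge0$, and Lemma \ref{lm:flow}(b) gives (\ref{main1}).

Suppose $\beta_j>0$ and $\dot P_{ij}>0$. Then $(d_\tau)_i\ge(M_\tau\Sigma_\tau)_{ji}\beta_j>0$. For $\tau>0$ we also have $P_{ij}>0$, so $\langle z_i\rangle_{i,\beta}>0$ by Lemma \ref{lm:gks}(a). The derivative of the power is thus positive on $(0,1]$.

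\textbf{Step 3 (fixed regression function).} Let $\dot A_\tau=M_\tau A_\tau$ with $A_0=I$, and put $A=A_1$. The matrices $A_\tau\Sigma_0A_\tau'$ and $\Sigma_\tau$ solve the same linear initial value problem, so they are equal. The propagator $A_1A_\tau^{-1}$ is non-negative. Indeed, adding a large multiple of $I$ to $M$ multiplies it by a positive scalar, and makes every term of its Picard series non-negative. Take $\beta_\tau=(A_1A_\tau^{-1})'\beta\ge0$. Then $\dot\beta_\tau=-M_\tau'\beta_\tau$, so $d_\tau=0$. This path runs from $A'\beta$ to $\beta$, and Lemma \ref{lm:flow}(b) gives (\ref{main2}). $\blacksquare$

\medskip\noindent\textbf{Proof of Theorem \ref{thm:white}.} Write $\Sigma^{-1}=\kappa(I-Q)$, with $\kappa$ larger than every eigenvalue of $\Sigma^{-1}$. Then $Q\ge0$ and its eigenvalues lie in $(0,1)$. For $\tau\in[0,1]$, the functions $1-(1-x)^\tau$, $-\ln(1-x)$ and $(1-x)^{-\tau}$ have non-negative Taylor coefficients. Apply them to $Q$. It follows that the matrix power $\Sigma^\tau$ has $P(\Sigma^\tau)\ge0$, that $\ln\Sigma$ has non-negative off-diagonal entries, and that $\Sigma^\tau\ge0$. Now use Lemma \ref{lm:flow} with $\Sigma_\tau=\Sigma^\tau$, $M_\tau=\frac12\ln\Sigma$ and $\beta_\tau=\Sigma^{(1-\tau)/2}\beta\ge0$, for which $d_\tau=0$. Symmetry again follows from uniqueness. $\blacksquare$

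\medskip\noindent\textbf{Proof of Theorem \ref{thm:fixed}.} For $u>0$ define
\begin{equation}\label{r}
r(u,x):=\frac{\Pb(|\zeta+x|\le u)}{\Pb(|\zeta|\le u)}=e^{-x^2/2}\,\E\big[\cosh(x\zeta)\,\big|\,|\zeta|\le u\big].
\end{equation}
This is non-decreasing in $u$, strictly if $x\ne0$. It is log-concave in $x$, being proportional to a convolution of log-concave functions. Let $c$ and $c^0$ be the size $\alpha$ thresholds under $\Sigma$ and $I$. They are proportional. The inequality $\pi(\Sigma,c,0)\le\pi(I,c,0)$ of \citet{Sidak67} therefore gives $c\le c^0$. Since $1-\pi(I,c^0,\beta)=(1-\alpha)\prod_ir(c_i^0,\beta_i)$, it suffices to prove
\begin{equation}\label{ratio}
R(\beta):=\frac{1-\pi(\Sigma,c,\beta)}{1-\pi(\Sigma,c,0)}\le\prod_ir(c_i,\beta_i).
\end{equation}
Let $\mathcal K$ be the acceptance box, and let $\E_0$ denote expectation under $H_0$. By (\ref{gauss}),
\[
R(\beta)=e^{-\beta'\Sigma\beta/2}\,\E_0[e^{\beta'Z}\mid Z\in\mathcal K].
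\]

\textbf{Claim (a).} Let $\beta=\mu e_i$. Under $H_0$, the function $z\mapsto\Pb(|Z_j|\le c_j\ \forall j\ne i\mid Z_i=z)$ is even and log-concave, hence non-increasing in $|z|$. Weighting by it cannot increase the mean of $\cosh(\mu Z_i)$ given $|Z_i|\le c_i$. This is (\ref{ratio}).

\textbf{Claim (b).} Let $m=\Sigma\beta$. As $\Sigma\ge0$ has unit diagonal, $m\ge\beta$. Apply Lemma \ref{lm:gks}(b) to the law of $Z$ given $Z\in\mathcal K$, and let $c_j\to\infty$ for $j\ne i$. With $r_x$ the derivative in the second argument, this gives
\[
\frac{\partial\ln R}{\partial\beta_i}=\E[Z_i\mid Z\in\mathcal K]-m_i\le\E\big[Z_i\,\big|\,|Z_i|\le c_i\big]-m_i=\frac{r_x(c_i,m_i)}{r(c_i,m_i)}\le\frac{r_x(c_i,\beta_i)}{r(c_i,\beta_i)} .
\]
The last step is log-concavity. The bound holds at every $\beta\ge0$, and integration along the segment from $0$ to $\beta$ gives (\ref{ratio}). $\blacksquare$

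\medskip\noindent\textbf{Proof of Theorem \ref{thm:maximin}.} Let $g,g_2$ be independent $\N(0,I_p)$ vectors and $\tilde g=\tau g+\sqrt{1-\tau^2}g_2$. We use the theorem of \citet{Royen14} in the form recorded by \citet[Section 3.3]{Milman}: for symmetric convex sets $\mathcal K_1,\mathcal K_2$,
\begin{equation}\label{royen}
\Pb(g\in\mathcal K_1,\ \tilde g\in\mathcal K_2)\text{ is non-decreasing in }\tau\in[0,1].
\end{equation}

Put $U=\Sigma^{1/2}$. Observing $Z$ is equivalent to observing $U^{-1}Z\sim\N(\theta,I)$, and the alternative is $\Theta=\{\theta:|U\theta|_\infty\ge\mu\}$. The level $\alpha$ tests form a weak$^*$ compact convex set, on which power is linear and continuous. By the minimax theorem \citep{Fan}, $\Pi_\alpha(\Sigma,\mu)$ is the infimum of the best average power over finitely supported priors $\lambda$ on $\Theta$. The best average power is convex in $\lambda$ and invariant under $\theta\mapsto-\theta$, so symmetric priors suffice. The Neyman--Pearson lemma then gives
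\begin{equation}\label{dual}
\Pi_\alpha(\Sigma,\mu)=\inf_\lambda\min_{t\ge0}\{\alpha t+\E(L(g)-t)_+\},\qquad L(g)=\int\cosh(\theta'g)e^{-|\theta|_2^2/2}\lambda(d\theta).
\end{equation}

Fix a symmetric $\lambda$. Let $\lambda_1$ be its restriction to $\{\max_{i\in S}|(U\theta)_i|\ge\mu\}$, and let $\lambda_2=\lambda-\lambda_1$. Both are symmetric. The corresponding parts $L_1,L_2$ of $L$ are non-negative, even and convex.

Define $\tilde Z_i=(Ug)_i$ for $i\in S$, and $\tilde Z_i=(U\tilde g)_i$ otherwise. This vector has covariance $\Sigma^{S,\tau}$. Put a prior on the mean of $(g,g_2)$ by mapping $\lambda_1$ through $\theta\mapsto(\theta,0)$ and $\lambda_2$ through $\theta\mapsto(\tau\theta,\sqrt{1-\tau^2}\,\theta)$. In the first case $g$ has mean $\theta$, and in the second $\tilde g$ does. In both cases $|\E\tilde Z|_\infty\ge\mu$. The likelihood ratio of this mixture is $L_1(g)+L_2(\tilde g)$. Any test based on $\tilde Z$ is a test based on $(g,g_2)$, so for all $t\ge0$
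\[
\Pi_\alpha(\Sigma^{S,\tau},\mu)\le\alpha t+\E\big(L_1(g)+L_2(\tilde g)-t\big)_+ ,
\]
with the expectation taken under the null. As the likelihood ratio has mean one, this expectation equals
\[
1-t+\int_0^t\Pb\big(L_1(g)\le s,\ L_2(\tilde g)\le t-s\big)\,ds .
\]
By (\ref{royen}) it is at most its value at $\tau=1$, which is $\E(L(g)-t)_+$. Now (\ref{dual}) gives the first inequality.

Shrinking by $\sqrt\tau$ across each singleton $S=\{i\}$ in turn multiplies every correlation by $\tau$. Applied to an arbitrary design, this proves the monotonicity claim and the second inequality. Finally let $\Sigma=I$. The $\cosh$ test is most powerful against the uniform prior on $\{\pm\mu e_i\}$. Its power is the same at these $2p$ points, and is non-decreasing in each $|\E Z_i|$. It is therefore maximin. $\blacksquare$

\medskip\noindent\textbf{Proof of Theorem \ref{thm:boot}.} Let $X,Y$ be centered Gaussian vectors in $\mathbb R^d$, $d\ge2$, where $Y$ has unit variances and the covariances differ entrywise by at most $\Delta$. For all $y\in\mathbb R^d$ and $u>0$, with $C$ universal,
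\begin{align}
\Pb(Y\le y+u\one)-\Pb(Y\le y)&\le Cu\sqrt{\ln d},\label{naz}\\
|\Pb(X\le y)-\Pb(Y\le y)|&\le C\sqrt\Delta\,\ln d.\label{comp}
\end{align}
These are Nazarov's inequality \citep[Lemma A.1]{CCK} and \citet[Proposition 2.1]{CCKK}. We apply them to vectors of the form $(Z,-Z)$. Put $\Delta_n^2=b_n\ell(\ell+\omega^2)/n$, so that $\Delta_n\ell^3\to0$.

\textbf{Step 1 (statistic).} Let $\hat\Sigma$ be the sample covariance matrix of $x_t$, and $\hat\sigma^2$ the sample variance of $v_t$, both with divisor $n$. Conditioning on the errors, we may write $n^{-1/2}\sum_tx_t(v_t-\bar v)=\hat\sigma Z^0$ with $Z^0\sim\N(0,\Sigma)$. Then
\[
\sqrt n\hat\phi_{i,n}=\{(\hat\Sigma\beta)_i+\hat\sigma Z_i^0\}/\hat\Sigma_{ii}.
\]
Here $(\hat\Sigma\beta)_i$ is the sample covariance of $x_{i,t}$ with $\beta'x_t\sim\N(0,\omega^2)$. Bernstein's inequality and a union bound give
\[
\max_i|\hat\Sigma_{ii}-1|=O_p(\sqrt{\ell/n}),\qquad|\hat\Sigma\beta-\Sigma\beta|_\infty=O_p(\omega\sqrt{\ell/n}).
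\]
Also $|\Sigma\beta|_\infty\le\omega$, $|Z^0|_\infty=O_p(\sqrt\ell)$ and $\hat\sigma=1+O_p(n^{-1/2})$. Hence $\hat{\mathcal T}_n=\mathcal T+O_p(\Delta_n)$, where $\mathcal T:=\max_i\W_i|(\Sigma\beta)_i+Z_i^0|$.

\textbf{Step 2 (bootstrap covariance).} The scaled bootstrap slopes are $\hat\Sigma_{ii}^{-1}n^{-1/2}\sum_s\xi_sB_{i,s}$, where $B_{i,s}=\sum_{t\in\mathfrak B_s}(x_{i,t}-\bar x_i)(y_t-\bar y)$. They are centered Gaussian given the sample. Put $B_s^0=\sum_{t\in\mathfrak B_s}x_tv_t$ and $V_s=\sum_{t\in\mathfrak B_s}v_t^2$. Given the errors, the $B_s^0$ are independent $\N(0,V_s\Sigma)$. Since $\sum_sV_s^2\le b_n\sum_tv_t^4$, Bernstein's inequality yields
\[
\max_{i,j}\Big|\frac1n\sum_s\big(B_{i,s}^0B_{j,s}^0-V_s\Sigma_{ij}\big)\Big|=O_p\Big(\frac\ell n\Big(\sum_sV_s^2\Big)^{1/2}\Big)=O_p\big(\ell\sqrt{b_n/n}\big).
\]
Next, $n^{-1}\sum_t(y_t-\bar y-v_t)^2=O_p((1+\omega^2)/n)$, $\max_{i,t}x_{i,t}^2=O_p(\ell)$ and $\max_i\bar x_i^2=O_p(\ell/n)$. By Cauchy--Schwarz within blocks,
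\[
\max_i\frac1n\sum_s(B_{i,s}-B_{i,s}^0)^2\le\max_i\frac{b_n}n\sum_t\{(x_{i,t}-\bar x_i)(y_t-\bar y-v_t)-\bar x_iv_t\}^2=O_p(\Delta_n^2).
\]
Combine these bounds with $n^{-1}\sum_sV_s=1+O_p(n^{-1/2})$ and Cauchy--Schwarz across blocks. The bootstrap covariance matrix is then within $O_p(\Delta_n)$ of $\Sigma$, uniformly in its entries.

\textbf{Step 3 (decision).} Let $\mathcal F$ be the distribution function of $\max_i\W_i|Z_i^0|$, and let $\mathcal F(k_\alpha)=1-\alpha$. By Step 2, (\ref{comp}) and Chebyshev's inequality for the Monte Carlo error,
\[
\hat p_n=1-\mathcal F(\hat{\mathcal T}_n)+O_p\big(\ell\Delta_n^{1/2}+\mathcal M_n^{-1/2}\big)=1-\mathcal F(\hat{\mathcal T}_n)+o_p(\ell^{-1/2}).
\]
The null maximum is a $K$-Lipschitz function of a standard normal vector. With $\Phi$ the normal distribution function, Gaussian isoperimetry \citep{Borell} gives $\Phi^{-1}(\mathcal F(k+u))\ge\Phi^{-1}(\mathcal F(k))+u/K$ for $u\ge0$. Thus $|\mathcal F(k_\alpha\pm u)-(1-\alpha)|\ge\kappa u$ for $u\in[0,1]$, where $\kappa>0$ depends only on $\alpha$ and $K$.

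It follows that for some $u_n=o(\ell^{-1/2})$, outside an event of vanishing probability, $\{\hat p_n<\alpha\}$ and $\{\mathcal T>k_\alpha\}$ agree unless $|\mathcal T-k_\alpha|\le u_n$. By (\ref{naz}) this last event has probability $O(u_n\sqrt\ell)=o(1)$. Finally $\Pb(\mathcal T>k_\alpha)=\pi_\alpha(\Sigma,\W,\beta)$. $\blacksquare$

\medskip\noindent\textbf{Proof of Proposition \ref{prop:extra}.} Put $\varrho(x)=\Pb(|\zeta+x|>z_{\alpha/2})$. For $2\le i\le m$ we may write $Z_i=\sqrt\gamma(\zeta_0+\sqrt\gamma\mu)+\sqrt{1-\gamma}\,\zeta_i$. Fix $q$, $\mu\ge0$ and $\gamma\in(0,1)$, and let $m\to\infty$. The other $q+1$ coordinates are $O_p(1)$, and $\max_{2\le i\le m}(\pm\zeta_i)-\sqrt{2\ln m}\to0$ in probability. So
\[
|Z|_\infty-\sqrt{2(1-\gamma)\ln m}\to\sqrt\gamma\,|\zeta_0+\sqrt\gamma\mu|
\]
in probability. Using this under both hypotheses shows that power tends to $\varrho(\sqrt\gamma\mu)$.

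Instead fix $m$ and let $\gamma\to1$. The block collapses to one coordinate, so power tends to $\varrho_q:=1-(1-\alpha)r(k_q,\mu)$. Here $r$ is given by (\ref{r}), and $\Pb(|\zeta|\le k_q)^{q+1}=1-\alpha$. This limit does not depend on $m$. As $k_q>z_{\alpha/2}$, for $\mu>0$ we have
\[
\varrho_q<1-(1-\alpha)r(z_{\alpha/2},\mu)=\varrho(\mu).
\]
Choose $\gamma_0<1$ with $\varrho(\sqrt{\gamma_0}\mu)>\varrho_q$, then $m$ large, then $\gamma_1$ near one. For the last claim take $\gamma_0=1/2$, and $\mu$ so large that $\varrho(\mu/\sqrt2)>1-\varepsilon$. Since $\varrho_q\to\alpha$ as $q\to\infty$, we can then choose $q$, $m$ and $\gamma_1$ in that order. $\blacksquare$

\medskip\noindent\textbf{Proof of Theorem \ref{thm:norm}.} Normalize $\|e_1\|=1$. A symmetric norm is non-decreasing in each $|z_i|$, so $|z|_\infty\le\|z\|\le|z|_\infty\|\one\|$. By hypothesis, therefore, $\|\one\|>1$. Let $k(\gamma)$ be the size $\alpha$ critical value under $\Sigma(\gamma)$. The largest value of $z_1$ on the acceptance region is $k(\gamma)$, and the null density is positive. Hence the probability of acceptance at $\beta=\mu e_1$ is
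\[
e^{-\mu^2/2}\,\E_0\big[e^{\mu Z_1};\ \|Z\|\le k(\gamma)\big]=\exp\{-\mu^2/2+\mu k(\gamma)+o(\mu)\},\qquad\mu\to\infty .
\]
It suffices to find $\gamma$ with $k(\gamma)>k(0)$. As $\gamma\to1$ we have $k(\gamma)\to\|\one\|z_{\alpha/2}$, so we need $k(0)<\|\one\|z_{\alpha/2}$.

Let $s=\max_{|u|_2=1}\|u\|$, attained at some $u\ge0$. Take $w\ge0$ of dual norm one with $w'u=s$. If $s\ge\|\one\|$, then $w'u\ge w'\one$. This forces $u_i=1$ for some $i$, so $u=e_i$ and $s=1<\|\one\|$, a contradiction. Thus $s<\|\one\|$. Now $k(0)$ is at most $s$ times the upper $\alpha$ quantile of $\sqrt{\chi_p^2}$. That quantile is $z_{\alpha/2}(1+o(1))$ as $\alpha\to0$, which proves the first claim.

For the ave-test $\|\one\|=p$. Write $z=z_{\alpha/2}$. A union bound over sign vectors, and the fact that $e^{x^2/2}\Pb(\zeta>x)$ is decreasing, give
\[
\Pb\Big(\sum_{i=1}^p|\zeta_i|>pz\Big)\le2^p\,\Pb(\zeta>z\sqrt p)\le\alpha\big(2e^{-z^2/2}\big)^{p-1}.
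\]
If $\alpha\le.2$ then $z>1.28>\sqrt{2\ln2}$. The right side is then below $\alpha$, and so $k(0)<pz$. $\blacksquare$

\end{document}
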